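# Minimax inference for regularized forecasts under a mismatched loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning forecasts are trained under constraints or penalties and then judged by a loss other than the training loss. Orthogonal scores give root-$n$ inference on the population evaluation risk when the training solution is a stationary point and learning is faster than $n^{-1/4}$. We study what is possible without the stationarity condition. The setting is least-squares training over a convex class, bounded data, and a smooth evaluation loss whose expected slope at some constant forecast in the class is not determined by the outcome mean. If the class has entropy and fat-shattering dimension of order $\varepsilon^{-p}$, $0<p<2$, the forecast can be learned at rate $n^{-1/(2+p)}$ and its training risk at rate $n^{-1/2}$. We prove that no estimator of its evaluation risk converges uniformly faster than $n^{-2/(4+p)}$. Every Hilbert ball of this complexity attains that bound, through an orthogonal score with a debiased Lagrange multiplier. Within a family of separable convex budgets on Haar coefficients, quadratic budgets are the only ones for which any estimator improves the plug-in exponent. For the lasso with a small fixed penalty and $D\ge n^2$ predictors, $\log D=o(n)$, even the mean squared error has minimax rate $(\log D/n)^{1/4}$. The rates are for independent observations and hold up to logarithms under geometric beta-mixing.

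## 1 Introduction

Forecasts that guide economic decisions are usually regularized. Regression coefficients are subject to norm budgets, combination weights are restricted to the simplex, and response functions are required to be smooth or monotone. The restrictions are seldom believed to be true, so the population training solution can lie on the boundary of the forecast class. Its user then wants to know how it performs under asymmetric costs, in a particular economic state, or as an input to a portfolio.

Quaini (2026) establishes root-$n$ inference for population evaluation risks of this kind, following the population perspective of West (1996). His score subtracts the training score in the direction of a representer, as in Chernozhukov et al. (2022), and it suffices to learn the forecast and the representer faster than $n^{-1/4}$. The construction requires the population training objective to have derivative zero at its solution. A binding constraint or a persistent lasso penalty breaks this requirement. When training and evaluation criteria agree, nothing is lost, because the target is an optimal value. Escanciano and Parra (2024) and Williamson et al. (2023) study related settings in which no correction is needed. We ask whether some other correction restores root-$n$ inference when the criteria differ.

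The answer is negative, however close the learning exponent is to $1/2$. We consider least-squares training, bounded data and a smooth loss satisfying the mismatch condition in Assumption 1. Accuracy is required uniformly over data-generating laws. There are four results.

1. For every convex class of complexity exponent $p$ that contains the constant in Assumption 1, the minimax error is at least of order $n^{-2/(4+p)}$ (Theorem 1).
2. For every Hilbert ball with $p<2$, this rate is attained. It is strictly faster than the plug-in bound $n^{-1/(2+p)}$ (Theorem 2).
3. For the separable budgets of Section 4.1, an improvement in exponent is possible if and only if the budget is quadratic (Theorem 3). For general convex classes, every exponent between the two occurs.
4. For high-dimensional forecast combinations, and for the mean squared error of a lasso with a small fixed penalty, the plug-in estimator is minimax rate optimal, including the logarithm (Theorem 4).

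Earlier optimality theory for debiasing mainly concerns functionals of a regression function. Examples include Hirshberg and Wager (2021), Bradic et al. (2019), Balakrishnan et al. (2023) and Gu et al. (2026). In that theory, sufficiently fast learning delivers the root-$n$ rate. Our target is a functional of the projection of the regression function onto the class. In fixed dimension, constrained estimators retain the root-$n$ rate under standard conditions (Brunel, 2025), although nondifferentiability prevents regular estimation (Hirano and Porter, 2012). Here the loss is a power of $n$.

Several of our tools are classical. The random-sign and sparse mixtures come from minimax testing (Ingster and Suslina, 2003), where $n^{-2/(4+p)}$ is the detection rate for ellipsoids. Cai and Guo (2017) use sparse mixtures to bound the length of regression confidence intervals. Moment matching follows Lepski et al. (1999) and Cai and Low (2011). Our estimator removes a diagonal bias as in Bickel and Ritov (1988), and its analysis uses the ordering of ridge smoothers (Kneip, 1994). The main new step is a doubling inequality for the distance to an arbitrary convex class. It yields the sharp lower bound without a formula for the projection.

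### 1.1 Notation

For a predictor law $\mu$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$. For coefficient sequences, $\|\cdot\|_q$ is the $\ell_q$ norm. For a positive operator $A$ on a Hilbert space, $\|v\|_A^2:=\langle v,Av\rangle$. Positive constants $c,C$ may change between lines and never depend on $n$ or on the law of the data. The symbols $\lesssim$, $\asymp$ and $O_p$ are uniform in the same sense. A sign vector has independent coordinates, uniform on $\{-1,1\}$.

Section 2 defines the target and gives benchmarks. Section 3 states the lower bound and the estimator that attains it. Section 4 treats particular regularizers. Appendix A lists the technical conditions and cited results, and the supplement contains the proofs.

## 2 Population theory

### 2.1 Forecasting rules and risk targets

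An observation is $(X,W)\sim P$. The predictor $X$ has law $\mu$. The variable $W$ contains the outcome $Y\in[-2,2]$ and any state variables used in evaluation. Appendix Assumption A1, which makes the evaluation loss $\ell(w,z)$ smooth in the forecast $z$, is maintained throughout. We write $\dot\ell:=\partial_z\ell$.

Let $\mathcal F$ be a convex class of forecasts with values in $[-1,1]$. Let $\Pi$ be the projection in $L^2(\mu)$ onto its closure, and put $m_P:=E(Y\mid X)$. The population forecast and its evaluation risk are
$$
f_P:=\Pi m_P,\qquad \theta(P):=E\,\ell\{W,f_P(X)\}.
$$
Thus $f_P$ minimizes the training risk $Q(f):=E\{Y-f(X)\}^2$. We do not assume that $m_P\in\mathcal F$.

For $n$ independent observations, define the minimax error
$$
r_n:=\inf\Big\{r:\ \text{some estimator satisfies }\sup_P\operatorname{pr}\{|\widehat\theta-\theta(P)|>r\}\le 0.1\Big\}. \tag{1}
$$
The supremum is over all laws of $(X,W)$. The sequence $r_n$ is nonincreasing.

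Points $x_1,\dots,x_d$ are $\varepsilon$-shattered if there are levels $c_i$ such that, for each $\sigma\in\{-1,1\}^d$, some $f\in\mathcal F$ has $\sigma_i\{f(x_i)-c_i\}\ge\varepsilon$ for all $i$. Let $\operatorname{fat}(\varepsilon)$ be the largest such $d$. We say that $\mathcal F$ has *exponent* $p$ if, as $\varepsilon\to0$,
$$
\operatorname{fat}(\varepsilon)\gtrsim\varepsilon^{-p},\qquad
\sup_\mu\log N\{\varepsilon,\mathcal F,L^2(\mu)\}\lesssim\varepsilon^{-p},
$$
where $N$ is the covering number. By the Varshamov–Gilbert bound, this implies $\operatorname{fat}(\varepsilon)\asymp\varepsilon^{-p}$. Bounded monotone functions on an interval have exponent one. Sobolev balls of smoothness $s>k/2$ on $[0,1]^k$ have exponent $k/s$.

### 2.2 Mismatched evaluation

**Assumption 1 (Mismatch).** There are $z_0\in(-1,1)$ and two laws $\nu_+,\nu_-$ of $W$, giving $Y$ the same mean, such that
$$
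\int\dot\ell(w,z_0)\,d\nu_+(w)\ne\int\dot\ell(w,z_0)\,d\nu_-(w).
$$

**Example 1 (Asymmetric costs).** Let $\ell=(y-z)^2+\tau(z-y)_+^2$ with $\tau>0$. The assumption holds at every $z_0$: compare the point mass at $z_0$ with the law on $\{-2,2\}$ that has mean $z_0$.

**Example 2 (Evaluation in a selected state).** Let $W=(Y,I)$ with $I\in\{0,1\}$, and $\ell=I(Y-z)^2$. The assumption holds at every $z_0$: compare the point masses at $(-2,1)$ and $(-2,0)$.

**Example 3 (Quadratic investment utility).** Let $\ell=-zy+\tau z^2y^2/2$ with $\tau>0$. The assumption holds at every $z_0\ne0$: compare laws with equal means and different variances.

The assumption fails for unweighted squared loss. It also fails when $W$ consists only of a binary outcome.

### 2.3 Aligned evaluation and plug-in benchmarks

Let $\widehat f$ minimize empirical squared loss over $\mathcal F$, up to $1/n$, on the first half of the sample. The plug-in estimator averages $\ell\{W,\widehat f(X)\}$ over the second half. The following bounds are standard.

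**Proposition 1 (Benchmarks).**

(a) If $\mathcal F$ has exponent $p\in(0,2)$, the training risk $Q(f_P)$ is estimable with error $O_p(n^{-1/2})$. Both $\|\widehat f-f_P\|_2$ and the plug-in error are $O_p(n^{-1/(2+p)})$.

(b) Suppose the Rademacher complexity of $\mathcal F$ on the training sample is at most $R_n\ge n^{-1/2}$ under every law. Then the training risk is estimable with error $O_p(R_n)$. Both $\|\widehat f-f_P\|_2$ and the plug-in error are $O_p(R_n^{1/2})$.

In part (a), the forecast is always learned faster than $n^{-1/4}$.

## 3 Estimation and inference

### 3.1 A lower bound for convex classes

**Theorem 1 (Lower bound).** Suppose Assumption 1 holds and the convex class $\mathcal F$ contains the constant $z_0$. Let $p>0$.

(a) If $\operatorname{fat}(\varepsilon)\asymp\varepsilon^{-p}$ as $\varepsilon\to0$, then
$$
r_n\gtrsim n^{-2/(4+p)}.
$$

(b) If $\operatorname{fat}(\varepsilon)$ is finite for all $\varepsilon>0$ and $\limsup_{\varepsilon\to0}\varepsilon^p\operatorname{fat}(\varepsilon)>0$, then $\limsup_n n^{2/(4+p)}r_n>0$.

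For a class of exponent $p<2$, estimating the training risk to accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ observations, and order $\varepsilon^{-2-p}$ observations suffice to learn the forecast. Theorem 1 says that mismatched evaluation needs at least the geometric mean of these two sample sizes.

Large misspecification is not the cause. In the proof of part (a), the predictor law is known and the regression function lies within $O(n^{-2/(4+p)})$ of the class.

The argument runs as follows. An accurate estimator forces $\Pi$ to be insensitive, on average, to perturbations that are too small to detect. The mean squared distance from the class is then nearly additive over independent perturbations. That distance is zero at the scale of a shattered cube, so it must stay small at larger scales. The class would then shatter too many points at those scales.

### 3.2 A corrected multiplier for Hilbert balls

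Let $\phi=\phi(X)$ take values in a separable Hilbert space, with $\|\phi\|\le1-|z_0|$. A *Hilbert ball* is a class
$$
\mathcal F=\{f_\beta:=z_0+\langle\beta,\phi\rangle:\ \|\beta\|\le1\}.
$$
This covers the constrained forms of ridge and kernel ridge regression.

Put $\varepsilon_n:=n^{-2/(4+p)}$. Divide the sample into six consecutive windows of length $\lfloor n/6\rfloor$, with averages $E_1,\dots,E_6$. Let $\widetilde f=f_{\widetilde\beta}$ be the constrained least-squares fit on the first window, and define
$$
S:=E_2(\phi\otimes\phi)+\varepsilon_n^2,\qquad
\widehat v_k:=S\widetilde\beta+E_k\{\phi(Y-\widetilde f)\}.
$$
Scalars added to operators denote multiples of the identity. Estimate the Lagrange multiplier and the representer by
$$
\widehat\lambda\in\arg\min_{\lambda\ge0}\big\{\langle\widehat v_3,(S+\lambda)^{-1}\widehat v_4\rangle+\lambda\big\},\qquad
\widehat\alpha:=(S+\widehat\lambda)^{-1}E_5\{\dot\ell(W,\widetilde f)\phi\}, \tag{2}
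$$
taking the smallest minimizer. The risk estimator is
$$
\widehat\theta:=E_6\big[\ell(W,\widetilde f)+\langle\widehat\alpha,\ \phi(Y-\widetilde f)-\widehat\lambda\widetilde\beta\rangle\big]. \tag{3}
$$

**Theorem 2 (Sharp rate for Hilbert balls).** Let $\mathcal F$ be a Hilbert ball of exponent $p\in(0,2)$. Then
$$
\widehat\theta-\theta(P)=O_p(n^{-2/(4+p)})
$$
uniformly over all laws. Under Assumption 1, therefore, $r_n\asymp n^{-2/(4+p)}$. For an arbitrary Hilbert ball, the estimator computed with $p=2$ has error $O_p(n^{-1/3})$.

Expression (3) is an orthogonal score for a ridge objective with penalty $\widehat\lambda$. The additional correction is in (2). The dual criterion for the multiplier is quadratic in the training score, so using one window twice would add a variance term that depends on $\lambda$. Independent windows remove that term.

### 3.3 Forecast comparisons and dependent observations

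The risk of a fixed benchmark forecast is estimable at rate $n^{-1/2}$. Suppose an interval covers the risk difference between $f_P$ and the benchmark with probability $0.95$, and has length at most $h_n$ with probability $0.98$, under every law. Its midpoint then gives $r_n\le h_n+O(n^{-1/2})$. The lower bounds thus apply to confidence intervals for forecast comparisons. Upper bounds for two estimated rules follow by subtraction.

Now let the model consist of all stationary sequences with beta-mixing coefficients at most $C_\beta e^{-c_\beta h}$ at lags $h\ge1$. It contains the independent sequences, so every lower bound in this paper remains valid. For upper bounds, retain every $b_n$th observation, where $b_n=\lceil2c_\beta^{-1}\log n\rceil$. The retained sample is within total variation distance $nC_\beta e^{-c_\beta b_n}\to0$ of an independent sample. Every upper bound therefore holds with $n/\log n$ in place of $n$.

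## 4 Forecasting implementations and the limits of correction

### 4.1 Separable budgets

For $j\ge0$ and $1\le k\le2^j$, let $h_{jk}$ equal $1$ and $-1$ on the two halves of the $k$th dyadic subinterval of $[0,1)$ of length $2^{-j}$, and zero elsewhere. These Haar functions are the splits of a dyadic regression tree.

Fix $p\in(0,2)$. Let $\rho:\mathbb R\to[0,\infty)$ be even and convex, with $\rho(0)=0$ and $\rho(b)\ge c|b|^q-C$ for some $q>p$. Define
$$
\mathcal F_\rho:=\Big\{z_0+a\sum_{j}2^{-j/p}\sum_kb_{jk}h_{jk}:\ \sum_j2^{-j}\sum_k\rho(b_{jk})\le1\Big\}.
$$
Here $a>0$ is any constant small enough to keep the forecasts in $[-1,1]$. The choice $\rho(b)=|b|^q$ gives a Besov body, and $\rho(b)=|b|+b^2$ gives an elastic-net budget.

We also consider linear forecasts in unrestricted dimension. For $1<q\le2$ and $1/q+1/q'=1$, let $X$ range over the unit ball of $\ell_{q'}$. With $0<a\le1-|z_0|$, put
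$$
\mathcal L_q:=\Big\{z_0+a\sum_k\beta_kx_k:\ \|\beta\|_q\le1\Big\}.
$$

**Theorem 3 (Rigidity of quadratic budgets).** Suppose Assumption 1 holds.

(a) Every class $\mathcal F_\rho$ has exponent $p$. If $\rho(b)$ is a multiple of $b^2$, then $r_n\asymp n^{-2/(4+p)}$. For every other $\rho$,
$$
r_n=n^{-1/(2+p)+o(1)}.
$$

(b) For $\mathcal L_2$, $r_n\asymp n^{-1/3}$. For $\mathcal L_q$ with $1<q<2$, $r_n=n^{-1/4+o(1)}$.

The exponent is discontinuous in the budget. A nonquadratic $\rho$ lying between $b^2$ and $1.01b^2$ already loses the whole improvement. In norm estimation, all even integer powers permit faster rates (Lepski et al., 1999). Here $\rho(b)=b^4$ does not, because the relevant function is the proximal map of $\rho$, which is a polynomial only for quadratic $\rho$.

**Corollary 1 (All possible exponents).** Suppose Assumption 1 holds and $0<p<2$. There is a convex class of exponent $p$, containing $z_0$, with $r_n=n^{-\gamma+o(1)}$ if and only if
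$$
\frac1{2+p}\le\gamma\le\frac2{4+p}.
$$

### 4.2 Forecast combinations and persistent lasso penalties

**Theorem 4 (Optimality of the plug-in rate).** Let $X\in[-1,1]^D$, where $D\ge n^2$ and $\log D=o(n)$. In each of the following problems,
$$
r_n\asymp(\log D/n)^{1/4},
$$
and the plug-in estimator attains this rate.

(a) Assumption 1 holds, and $\mathcal F$ consists of the forecasts $X^{\mathsf T}\beta$ with $\beta$ in the simplex, or with $\|\beta\|_1\le1$.

(b) The penalty $\lambda\in(0,1/5]$ is fixed, $P$ ranges over all laws of $(X,Y)$ on $[-1,1]^D\times[-2,2]$, and the target in (1) is
$$
\theta(P)=E(Y-X^{\mathsf T}\beta_P)^2,\qquad
\beta_P\in\arg\min_\beta\big\{\tfrac12E(Y-X^{\mathsf T}\beta)^2+\lambda\|\beta\|_1\big\}.
$$

The target in part (b) does not depend on the choice of minimizer, and the plug-in estimator uses the sample lasso with the same penalty. The minimized penalized objective is estimable at rate $(\log D/n)^{1/2}$. Merely omitting the penalty at the evaluation stage halves the exponent.

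## 5 Conclusion

For regularized forecasts, learning faster than $n^{-1/4}$ does not make the evaluation risk root-$n$ estimable. Under Assumption 1, the best exponent for a convex class of exponent $p<2$ containing $z_0$ lies between $1/(2+p)$ and $2/(4+p)$. Its position in that interval depends on the geometry of the class. Hilbert balls attain the upper end, and the nonquadratic separable budgets of Section 4.1 attain the lower end.

These results concern uniform validity. They are consistent with Quaini (2026), whose first-order condition excludes the laws responsible for the lower bounds. They also leave room for root-$n$ inference at a fixed law or over a smaller model. We have not treated other training losses, optimized constants or studied finite-sample performance.

## Appendix A Technical conditions

**Assumption A1 (Loss and measurability).** The observation spaces are standard Borel. The outcome takes the values $2$ and $-2$ at points $w_1$ and $w_{-1}$ of the space of $W$. The loss is jointly measurable and differentiable in $z\in[-1,1]$. For some $L$, we have $|\ell|\le L$ and $|\dot\ell|\le L$, and $\dot\ell(w,\cdot)$ is $L$-Lipschitz. Forecast classes are pointwise separable, and fits are chosen measurably.

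Besides textbook inequalities, the proofs use the following results.

**(F1)** If $\mathcal G$ is bounded by one, then $\log N\{1/4,\mathcal G,L^2(\mu)\}\le C\operatorname{fat}_{\mathcal G}(c)$ for every $\mu$, with absolute constants (Mendelson and Vershynin, 2003, Theorem 1).

**(F2)** Suppose a bounded class has uniform entropy $O(\varepsilon^{-p})$, $p<2$, and its members have $L^2(P)$ norm at most $\delta$. The expected supremum of its empirical process is $O(\delta^{1-p/2}+\delta^{-p}n^{-1/2})$ (van der Vaart and Wellner, 2011, Theorem 2.1).

**(F3)** Let $\|\phi\|\le1$, $\Sigma=E(\phi\otimes\phi)$, and let $\widehat\Sigma$ be its average over $N$ independent draws. For $0<t\le1$, the inequality $\Sigma+t\preceq2(\widehat\Sigma+t)$ fails with probability at most $Ct^{-1}e^{-cNt}$. This is the operator Bernstein inequality of Minsker (2017), applied to the outer products of $(\Sigma+t)^{-1/2}\phi$.

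**(F4)** Suppose a separable process satisfies $\{E(G_s-G_t)^4\}^{1/4}\le K\,d(s,t)$, and let $M(u)$ be the $u$-packing number of its index set. Then $E\sup_{s,t}|G_s-G_t|\le CK\int_0^{\rm diam}M(u)^{1/4}du$ (van der Vaart and Wellner, 1996, Corollary 2.2.5).

**(F5)** For $q>p$, consider arrays $(a_{jk}:k\le2^j)$ with $\sup_j2^{j(1/p-1/q)}\|a_{j\cdot}\|_q\le1$. Their entropy in the norm $\sum_j\max_k|a_{jk}|$ is $O(\varepsilon^{-p})$ (Triebel, 1997, Theorem 8.2).

# Supplement

## S1 Proof of the benchmark bounds

*Proof of Proposition 1.* Convexity gives $Q(f)-Q(f_P)\ge\|f-f_P\|_2^2$ on $\mathcal F$. Let $Z_n$ be the supremum over $\mathcal F$ of the absolute difference between empirical and population training risk. The minimized empirical risk is within $Z_n$ of $Q(f_P)$, and
$$
\|\widehat f-f_P\|_2^2\le2Z_n+1/n.
$$
Symmetrization and contraction give $EZ_n\lesssim R_n$. The plug-in error is at most $L\|\widehat f-f_P\|_2+O_p(n^{-1/2})$. This proves (b).

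In (a), the entropy integral gives $EZ_n\lesssim n^{-1/2}$. Apply (F2) to the functions $(Y-f)^2-(Y-f_P)^2$ with $\|f-f_P\|_2\le\delta$. Markov's inequality on dyadic shells gives, for $\delta\ge2n^{-1/2}$,
$$
\operatorname{pr}(\|\widehat f-f_P\|_2>\delta)\lesssim(n\delta^{2+p})^{-1/2}+(n\delta^{2+p})^{-1}.
$$
Take $\delta$ to be a large multiple of $n^{-1/(2+p)}$. ∎

## S2 Reduction to a linear functional of the projection

Put $\Lambda(z):=\int\ell(w,z)\,d(\nu_+-\nu_-)(w)$. After relabeling the two laws, there are $\kappa>0$ and $0<\eta\le1/8$ such that $[z_0-\eta,z_0+\eta]\subset[-1,1]$ and $\Lambda'\ge\kappa$ on this interval.

Fix a predictor law $\mu$. For $|m|\le5/4$, let $B_m$ be the law of $(X,U)$ with $X\sim\mu$, $U\in\{-1,1\}$ and $E(U\mid X)=2m(X)/3$. Summing over the two values of $U$ gives
$$
\int\frac{dB^n_{m+u}\,dB^n_{m+u'}}{dB_m^n}=\Big(1+\int\omega_muu'\,d\mu\Big)^n,\qquad
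\omega_m:=\frac4{9-4m^2}\le\frac32. \tag{S1}
$$

**Lemma S1 (Reduction).** Let $g$ and $\bar f$ be measurable functions with $|g|\le1$ and $|\bar f-z_0|\le\eta$. Put $T(m):=\langle g,\Pi m\rangle$.

(a) For every $r>r_n$, there is a randomized statistic $\widehat T$ such that, under every $B_m^n$,
$$
|\widehat T-T(m)|\le C(r+\|\Pi m-\bar f\|_2^2)
$$
with probability at least $0.8$. The constant depends only on $L$ and $\kappa$.

(b) Let these objects and the class vary with $n$. Suppose two priors on $m$ give mixtures of $B_m^n$ at total variation distance $o(1)$. Suppose that, under the respective priors, $T(m)=t_\pm+o_p(e_n)$ and $\|\Pi m-\bar f\|_2^2=o_p(e_n)$, where $|t_+-t_-|\ge e_n>0$. Then $r_n\gtrsim e_n$.

*Proof.* Let $\bar y$ be the common outcome mean under $\nu_\pm$, and let $\nu_0$ be the law on $\{w_1,w_{-1}\}$ with outcome mean $-\bar y$. Put $v:=\kappa g/\Lambda'(\bar f)$, so that $|v|\le1$. Given $(X,U)$, draw $W^\pm$ from
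$$
\tfrac34\delta_{w_U}+\tfrac18\nu_0+\tfrac1{16}\big[\{1\pm v(X)\}\nu_++\{1\mp v(X)\}\nu_-\big].
$$
These kernels do not depend on $m$. Both resulting laws $P^\pm$ have regression function $m$. Since $\Lambda'$ is $2L$-Lipschitz,
$$
8\{\theta(P^+)-\theta(P^-)\}=\int v\Lambda(\Pi m)\,d\mu
=\int v\Lambda(\bar f)\,d\mu+\kappa\langle g,\Pi m-\bar f\rangle+R,
$$
where $|R|\le L\|\Pi m-\bar f\|_2^2$. Apply an estimator with error bound $r$ to both generated samples, and solve this identity for $T(m)$, omitting $R$. Both estimates are accurate with probability at least $0.8$. This proves (a).

If $r_n=o(e_n)$ along a subsequence, choosing the value $t_\pm$ closer to $\widehat T$ gives a test whose two error probabilities sum to at most $0.4+o(1)$. The total variation condition requires this sum to be at least $1-o(1)$. This proves (b). ∎

## S3 Proof of the lower bound

*Proof of Theorem 1.* Let $\mu$ be uniform on $d=\operatorname{fat}(\varepsilon)$ points that are $\varepsilon$-shattered. Identify $L^2(\mu)$ with $\mathbb R^d$, with normalized inner product, and let $K$ be the closure of $\mathcal F$ in this space.

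Comparison of support functions shows that $K$ contains the cube of half-width $\varepsilon$ centered at the shattering levels. Shrink this cube toward $z_0\in K$ by the factor $\eta/2$. Then $K$ contains a cube of half-width $\eta\varepsilon/2$ whose center $\bar f$ satisfies $|\bar f-z_0|\le\eta$.

Put $\Delta(v):=\tfrac12\operatorname{dist}(v,K)^2$, so that $\nabla\Delta(v)=v-\Pi v$. Let $\sigma$ be a sign vector. Call $\xi=(a_i\sigma_i)$ an *$s$-perturbation* if the $a_i$ are deterministic and $|a_i|\le s$. For $0<s\le1/8$, define
$$
F(s):=E\Delta(\bar f+s\sigma),\qquad
\delta(s):=\sup\|E\Pi(m+\xi)-\Pi m\|_1.
$$
The supremum is over all $s$-perturbations and all $m$ with $\|m-\bar f\|_\infty\le s$.

*Step 1: estimability implies stability.* We show that, with $n(s):=\lfloor\sqrt d/(6s^2)\rfloor$,
$$
\delta(s)\le C\{r_{n(s)}+s^2+sd^{-1/4}\}. \tag{S2}
$$
Fix $m$ and $\xi$, let $g$ be the coordinatewise sign of $E\Pi(m+\xi)-\Pi m$, and put $n=n(s)$. By (S1), the chi-squared divergence of the mixture $EB_{m+\xi}^n$ from $B_m^n$ satisfies
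$$
1+\chi^2\le E\exp\Big(\frac nd\sum_i\omega_{m,i}a_i^2\sigma_i\sigma_i'\Big)
\le\exp\Big(\frac{9n^2s^4}{8d}\Big)\le e^{1/32},
$$
where $\sigma'$ is an independent sign vector. The total variation distance is therefore below $0.1$.

Both $\Pi m$ and $\Pi(m+\xi)$ are within $2s$ of $\bar f$. Take $r>r_n$ and put $e:=C(r+4s^2)$. Under the mixture, the statistic of Lemma S1 is within $e$ of $T(m+\xi)$ with probability at least $0.8$, and within $e$ of $T(m)$ with probability at least $0.7$. Hence
$$
\operatorname{pr}\{|T(m+\xi)-T(m)|\le2e\}\ge1/2. \tag{S3}
$$

To pass to the mean, we bound the variance of $T(m+\xi)$. The function $\Psi(v):=\|v\|_2^2/2-\Delta(v)$ is convex with 1-Lipschitz gradient $\Pi$. Thus
$$
T_t(v):=\{\Psi(v+tg)-\Psi(v)\}/t
$$
is within $t/2$ of $T(v)$. Flipping $\sigma_i$ moves $v=m+\xi$ by a vector $u_i$. These vectors are orthogonal, and $\|u_i\|_2\le2s/\sqrt d$. Taylor's formula gives
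$$
|T_t(v+u_i)-T_t(v)|\le t^{-1}|\langle u_i,\Pi(v+tg)-\Pi v\rangle|+\|u_i\|_2^2/(2t).
$$
Since $\|\Pi(v+tg)-\Pi v\|_2\le t$, the Bessel and Efron–Stein inequalities yield
$$
\operatorname{var}T_t(m+\xi)\le2s^2/d+2s^4/(dt^2).
$$
With $t=sd^{-1/4}$, the standard deviation of $T(m+\xi)$ is at most $3sd^{-1/4}$. Chebyshev's inequality and (S3) now give
$$
|ET(m+\xi)-T(m)|\le2e+6sd^{-1/4}.
$$
The left side equals $\|E\Pi(m+\xi)-\Pi m\|_1$. Letting $r\downarrow r_n$ proves (S2).

*Step 2: a doubling inequality.* Let $\xi,\xi'$ be independent $s$-perturbations. The map $m\mapsto E\Delta(m+\xi)-\Delta(m)$ has gradient $\Pi m-E\Pi(m+\xi)$. Integrate this gradient from $\bar f$ to $\bar f+\xi'$ and use $\Delta(\bar f)=0$ to obtain
$$
E\Delta(\bar f+\xi+\xi')\le E\Delta(\bar f+\xi)+E\Delta(\bar f+\xi')+s\delta(s). \tag{S4}
$$
Let $\zeta:=s(\sigma+\sigma')/2$. By (S4),
$$
E\Delta(\bar f+\zeta)\le2F(s/2)+s\delta(s).
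$$
Next let $A$ be a uniformly random subset of the coordinates. Given $A$, the vectors $s\sigma1_A$ and $s\sigma1_{A^c}$ are independent $s$-perturbations with sum $s\sigma$. Unconditionally, each has the law of $\zeta$. A second application of (S4) gives $F(s)\le2E\Delta(\bar f+\zeta)+s\delta(s)$. Combining the two bounds,
$$
\frac{F(s)}{s^2}\le\frac{F(s/2)}{(s/2)^2}+\frac{3\delta(s)}s. \tag{S5}
$$

*Step 3: the largest scale.* There is an absolute constant $c_1>0$ such that
$$
\operatorname{fat}(c_1s)\le c_1d\quad\Longrightarrow\quad F(s)\ge s^2/8. \tag{S6}
$$
To see this, let $\mathcal G$ consist of the vectors $(f-\bar f)/s$, $f\in\mathcal F$, truncated coordinatewise to $[-1,1]$. A set that is $t$-shattered by $\mathcal G$ is $ts$-shattered by $\mathcal F$. By (F1) and the maximal inequality for finite sets,
$$
E\sup_{u\in\mathcal G}\langle\sigma,u\rangle\le\tfrac14+C\{\operatorname{fat}(cs)/d\}^{1/2}\le\tfrac12
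$$
when $c_1$ is small enough. Truncation does not increase the distance to $\sigma$. Therefore
$$
\operatorname{dist}(\bar f+s\sigma,K)\ge s\Big(1-\sup_{u\in\mathcal G}\langle\sigma,u\rangle\Big),
$$
and Jensen's inequality gives (S6).

*Step 4: summation over scales.* Suppose $s_0\le1/8$ satisfies the condition in (S6). Put $s_j:=2^{-j}s_0$, and let $J$ be the first index with $s_J\le\eta\varepsilon/2$. The cube inside $K$ gives $F(s_J)=0$. Summing (S5) and inserting (S2),
$$
\frac18\le C\Big\{\sum_{j<J}\frac{r_{n(s_j)}}{s_j}+s_0+Jd^{-1/4}\Big\}. \tag{S7}
$$

For part (a), take $s_0=M\varepsilon$, with $M$ a constant large enough for (S6) to apply at all small $\varepsilon$. Then $J$ is bounded, and the last two terms in (S7) tend to zero with $\varepsilon$. Monotonicity of $r_n$ gives $r_{n(s_0)}\gtrsim\varepsilon$, where $n(s_0)\asymp\varepsilon^{-2-p/2}$. Given a large $n$, choose $\varepsilon=cn^{-2/(4+p)}$ with $c$ small enough that $n(s_0)\ge n$. Then $r_n\gtrsim\varepsilon$.

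For part (b), fix $s_0$ so that $Cs_0\le1/16$. Let $\varepsilon\to0$ along a sequence with $d\gtrsim\varepsilon^{-p}$. Then (S6) eventually applies and $Jd^{-1/4}\to0$. If $r_n=o(n^{-\gamma})$ with $\gamma=2/(4+p)$, the sum in (S7) is
$$
o\Big(d^{-\gamma/2}\sum_{j<J}s_j^{2\gamma-1}\Big)=o(\varepsilon^{p\gamma/2+2\gamma-1})=o(1).
$$
This contradicts (S7). ∎

## S4 Proof of the rate for Hilbert balls

*Proof of Theorem 2.* Write $\varepsilon=\varepsilon_n$, so that $n\varepsilon^2=\varepsilon^{-p/2}=n^{p/(4+p)}$. Put $\Sigma:=E(\phi\otimes\phi)$ and $b:=E\{(Y-z_0)\phi\}$. Let $\beta_P$ minimize the training risk over the unit ball.

*Preliminary bounds.* We have
$$
\mathcal N(t):=\operatorname{tr}\{\Sigma(\Sigma+t)^{-1}\}\le Ct^{-p/2},\qquad t>0. \tag{S8}
$$
For $p=2$, this follows from $\operatorname{tr}\Sigma\le1$. For $p<2$, let $\tau_j$ be the $j$th largest eigenvalue of $\Sigma$. The class contains a $j$-dimensional ball of radius $\tau_j^{1/2}$ in $L^2(\mu)$, and covering it at half that radius takes at least $2^j$ balls. Thus $\tau_j\le Cj^{-2/p}$, and summation gives (S8).

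A Hilbert ball has Rademacher complexity $O(n^{-1/2})$. In both cases, Proposition 1 shows that $u:=\widetilde\beta-\beta_P$ satisfies
$$
\|u\|_\Sigma=O_p(n^{-1/(2+p)}),\qquad\|u\|\le2. \tag{S9}
$$
By (F3), $\Sigma+\varepsilon^2\preceq2S$ with probability tending to one uniformly. We work on this event, which depends only on the second window.

*Step 1: replacing $\Sigma$ by $S$.* Put $v:=S\widetilde\beta+b-\Sigma\widetilde\beta$. Let $\beta^+$ be the projection of $S^{-1}v$ onto the unit ball in the norm $\|\cdot\|_S$. The variational inequality for $\beta_P$ says that $\beta_P$ is the corresponding projection of $\beta_P+S^{-1}(b-\Sigma\beta_P)$. Projections are nonexpansive, so
$$
\|\beta^+-\beta_P\|_S\le\|(S-\Sigma)u\|_{S^{-1}}
\le\varepsilon^{-1}\|\{E_2(\phi\otimes\phi)-\Sigma\}u\|+2\varepsilon.
$$
Given the first window, the last norm has second moment at most $C\|u\|_\Sigma^2/n$. Moreover, $1/2+1/(2+p)\ge4/(4+p)$. Hence (S9) gives
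$$
\|\beta^+-\beta_P\|_S=O_p(\varepsilon). \tag{S10}
$$

*Step 2: the dual criterion.* Condition on the first two windows. For $k=3,4,6$, the errors $\zeta_k:=\widehat v_k-v$ are independent and centered. Their covariances are at most $C\Sigma/n$, because $|Y-\widetilde f|\le3$. Define
$$
\mathcal K(\beta,\lambda):=2\langle v,\beta\rangle-\|\beta\|_S^2+\lambda(1-\|\beta\|^2).
$$
Its maximizer in $\beta$ is $\beta_\lambda:=(S+\lambda)^{-1}v$, and its maximum is $V(\lambda):=\langle v,\beta_\lambda\rangle+\lambda$.

The Kuhn–Tucker conditions give $\lambda^+\ge0$ with $\beta^+=\beta_{\lambda^+}$ and $\lambda^+(1-\|\beta^+\|^2)=0$. Writing $\varrho_\lambda:=\|\beta_\lambda-\beta^+\|_S$, we obtain
$$
V(\lambda)=\mathcal K(\beta^+,\lambda)+\|\beta_\lambda-\beta^+\|_{S+\lambda}^2\ge V(\lambda^+)+\varrho_\lambda^2.
$$
The criterion in (2) equals $V(\lambda)+\langle\beta_\lambda,\zeta_3+\zeta_4\rangle+H(\lambda)$, where $H(\lambda):=\langle\zeta_3,(S+\lambda)^{-1}\zeta_4\rangle$. Comparing its values at $\widehat\lambda$ and $\lambda^+$ gives
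$$
\varrho_{\widehat\lambda}^2\le|\langle\beta_{\widehat\lambda}-\beta^+,\zeta_3+\zeta_4\rangle|+2\sup_{\lambda\ge0}|H(\lambda)|. \tag{S11}
$$

*Step 3: the quadratic error.* With $t=\varepsilon^2+\lambda$, we have $(S+\lambda)^{-2}\preceq2t^{-1}(\Sigma+t)^{-1}$. Independence and monotonicity of the Hilbert–Schmidt norm on positive operators give
$$
EH'(\lambda)^2\le Cn^{-2}\|\Sigma^{1/2}(S+\lambda)^{-2}\Sigma^{1/2}\|_{\rm HS}^2\le Cn^{-2}t^{-2}\mathcal N(t).
$$
Since $H(\lambda)\to0$ as $\lambda\to\infty$, (S8) yields
$$
E\sup_\lambda|H(\lambda)|\le\frac Cn\int_{\varepsilon^2}^\infty t^{-1-p/4}\,dt\le\frac{C\varepsilon^{-p/2}}n=C\varepsilon^2. \tag{S12}
$$

*Step 4: the linear error.* For fixed $w$, the summands in $\langle w,\zeta_k\rangle$ have variance at most $C\|w\|_S^2$ and are bounded by $C\|w\|_S/\varepsilon$. Because $n\varepsilon^2\ge1$,
$$
E\langle w,\zeta_3+\zeta_4\rangle^4\le C\|w\|_S^4/n^2.
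$$
In an eigenbasis of $S$, every coordinate of $\beta_\lambda$ is monotone in $\lambda$. For $\lambda_1<\dots<\lambda_k$, it follows that
$$
\sum_{i<k}\|\beta_{\lambda_{i+1}}-\beta_{\lambda_i}\|_S^2\le\|\beta_{\lambda_k}-\beta_{\lambda_1}\|_S^2.
$$
The set $\{\beta_\lambda:\varrho_\lambda\le t\}$ therefore has $x$-packing number at most $1+4t^2/x^2$. By (F4),
$$
E\sup_{\varrho_\lambda\le t}|\langle\beta_\lambda-\beta^+,\zeta_3+\zeta_4\rangle|\le Ct/\sqrt n.
$$
Apply Markov's inequality on the shells $2^jM\varepsilon<\varrho_\lambda\le2^{j+1}M\varepsilon$, $j\ge0$. With (S11) and (S12), this gives
$$
\operatorname{pr}(\varrho_{\widehat\lambda}>M\varepsilon)\le\frac C{M^2}+\sum_{j\ge0}\frac C{2^jM\varepsilon\sqrt n}\le\frac CM,\qquad M\ge1.
$$
Together with (S10), we conclude that
$$
\|\beta_{\widehat\lambda}-\beta_P\|_\Sigma=O_p(\varepsilon). \tag{S13}
$$

*Step 5: the corrected score.* Put $G:=E\{\dot\ell(W,\widetilde f)\phi\}$, holding $\widetilde f$ fixed, and let $\widehat G$ be the corresponding fifth-window average. Then $|\langle G,w\rangle|\le L\|w\|_\Sigma$. The correction in (3) equals $\langle\widehat G,\beta_{\widehat\lambda}-\widetilde\beta\rangle+\langle\widehat\alpha,\zeta_6\rangle$. Expanding the evaluation risk at $\widetilde f$ gives
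$$
\begin{aligned}
\widehat\theta-\theta(P)={}&(E_6-E)\ell(W,\widetilde f)+\langle G,\beta_{\widehat\lambda}-\beta_P\rangle\\
&+\langle\widehat G-G,\beta_{\widehat\lambda}-\widetilde\beta\rangle+\langle\widehat\alpha,\zeta_6\rangle+O(\|u\|_\Sigma^2).
\end{aligned}
$$
The first term is $O_p(n^{-1/2})$. So is the last, by (S9) and $p\le2$. The second term is $O_p(\varepsilon)$ by (S13).

Given the first four windows, the third term is centered with variance at most $C\|\beta_{\widehat\lambda}-\widetilde\beta\|_\Sigma^2/n=O_p(1/n)$. Given the first five windows, the fourth term is centered with variance at most $C\|\widehat\alpha\|_\Sigma^2/n$. Finally,
$$
\|\widehat\alpha\|_\Sigma^2\le4\|\widehat G\|_{(\Sigma+\varepsilon^2)^{-1}}^2,\qquad
E\|\widehat G\|_{(\Sigma+\varepsilon^2)^{-1}}^2\le C\{1+\mathcal N(\varepsilon^2)/n\}\le C.
$$
Thus $\widehat\theta-\theta(P)=O_p(\varepsilon)$, with constants that do not depend on $P$. The matching lower bound is Theorem 1(a). ∎

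## S5 Proofs for the forecasting implementations

### S5.1 Separable budgets

*Proof of Theorem 3.*

*Complexity and upper bounds.* The budget for $\mathcal F_\rho$ implies $2^{-j}\sum_k|b_{jk}|^q\le C$ at every level. Since $q>p$, the series converges uniformly, and (F5) gives entropy $O(\varepsilon^{-p})$ in the supremum norm. Choose $b_0>0$ with $\rho(b_0)\le1$. Coefficients $\pm b_0$ at level $j$ shatter $2^j$ points at scale $ab_02^{-j/p}$. Hence $\mathcal F_\rho$ has exponent $p$. If $\rho$ is quadratic, the class is a Hilbert ball and Theorem 2 applies. Otherwise Proposition 1(a) gives the upper bound.

The class $\mathcal L_q$ has Rademacher complexity $O(n^{-1/2})$, because $\ell_{q'}$ has type two. Proposition 1(b) gives $r_n\lesssim n^{-1/4}$. For $q=2$, any $d$ orthonormal points are $(a/\sqrt d)$-shattered, while the Rademacher bound gives $\operatorname{fat}(\varepsilon)\le a^2/\varepsilon^2$. Theorems 1(a) and 2 then give $r_n\asymp n^{-1/3}$.

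It remains to prove the nonquadratic lower bounds. We treat them together, setting $p=2$ and $\rho(b)=|b|^q$ for $\mathcal L_q$. Fix $\iota\in(0,1)$ and an integer $M$ with $\iota(M+1)>2$.

*Step 1: two priors.* Define the proximal map
$$
\psi(x):=\arg\min_b\{(x-b)^2/2+\rho(b)\}.
$$
It is odd and 1-Lipschitz. It is also onto, because $\rho$ is finite. If $\psi$ were a polynomial, it would equal $x\mapsto\gamma x$ for some $\gamma>0$. The relation $x-\psi(x)\in\partial\rho\{\psi(x)\}$ would then make $\rho$ quadratic.

Some divided difference of $\psi$ of order $M+1$ is therefore nonzero. It defines a finitely supported signed measure that annihilates all polynomials of degree at most $M$ but not $\psi$. Subtract its reflection about zero. The resulting measure has the same two properties and also annihilates the even function $\rho\circ\psi$. Normalize its positive and negative parts to probability laws $\pi'_\pm$.

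The function $\rho\circ\psi$ takes every value in $[0,\infty)$. For small $t>0$, we can thus choose $x$ so that the laws $\pi_\pm:=(1-t)\delta_x+t\pi_\pm'$ satisfy
$$
\int\rho\circ\psi\,d\pi_\pm=1,\qquad
\int\psi\,d\pi_+\ne\int\psi\,d\pi_-.
$$
They share their first $M$ moments and are supported in some interval $[-A,A]$. They do not depend on $n$.

*Step 2: the design.* Let $d\asymp n^{(1+\iota)p/(2+p)}$ be a power of two.

For $\mathcal F_\rho$, let $\mu$ be Lebesgue measure and let $h_1,\dots,h_d$ be the Haar functions at level $\log_2d$. Put $s:=ad^{-1/p}$ and $g:=\sum_kh_k$.

For $\mathcal L_q$, let $X:=c_0d^{-1/q'}(V_1,\dots,V_d,0,\dots)$, where $V$ is a sign vector and $c_0\in(0,1]$ satisfies $ac_0A\le1/4$. Put $h_k:=V_k/\sqrt d$, $s:=ac_0d^{-1/2}$ and $g:=\operatorname{sign}(\sum_kV_k)$.

In both cases, the $h_k$ are orthogonal with $\|h_k\|_2^2=1/d$. The function $g$ has mean zero, and $\langle g,h_k\rangle=\gamma_d/d$ with $c\le\gamma_d\le1$. For $\xi\in[-A,A]^d$, put
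$$
m_\xi:=z_0+s\sum_k\xi_kh_k.
$$
For large $n$, $|m_\xi|\le5/4$. By orthogonality,
$$
\Pi m_\xi=z_0+s\sum_kb_k(\xi)h_k,
$$
where $b(\xi)$ is the Euclidean projection of $\xi$ onto $\{b:R(b)\le1\}$ and $R(b):=d^{-1}\sum_k\rho(b_k)$.

*Step 3: separation.* Draw the $\xi_k$ independently from $\pi_+$, or independently from $\pi_-$. Write $|b|_d^2:=d^{-1}\sum_kb_k^2$, and apply $\psi$ coordinatewise. The vector $\psi(\xi)$ minimizes the strongly convex function
$$
\Phi(b):=|\xi-b|_d^2/2+R(b).
$$
By the law of large numbers, $R\{\psi(\xi)\}=1+o_p(1)$. The vector $b':=\psi(\xi)/\max[1,R\{\psi(\xi)\}]$ is feasible, by convexity and $R(0)=0$. It also satisfies $|b'-\psi(\xi)|_d=o_p(1)$. Hence
$$
\Phi\{b(\xi)\}\le|\xi-b'|_d^2/2+1=\Phi\{\psi(\xi)\}+o_p(1).
$$
Strong convexity gives $|b(\xi)-\psi(\xi)|_d=o_p(1)$. Consequently,
$$
\langle g,\Pi m_\xi\rangle=s\gamma_d\int\psi\,d\pi_\pm+o_p(s),\qquad
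\|\Pi m_\xi-z_0\|_2^2\le A^2s^2.
$$

*Step 4: indistinguishability.* Change the prior from $\pi_-$ to $\pi_+$ one coordinate at a time. When changing coordinate $k$, condition on all the others, and let $m$ be the regression function with $\xi_k=0$. Put $\tau:=s^2\int\omega_mh_k^2\,d\mu$. Then $n\tau\lesssim ns^2/d\asymp n^{-\iota}$.

By (S1), the squared $L^2(B_m^n)$ distance between the two mixture likelihood ratios is
$$
\sum_{l>M}\binom nl\tau^l\Big\{\int x^l\,d(\pi_+-\pi_-)\Big\}^2
\le4\sum_{l>M}\frac{(n\tau A^2)^l}{l!}\le Cn^{-\iota(M+1)}.
$$
Summing over the $d\lesssim n$ coordinates bounds the total variation distance between the full mixtures by $Cn^{1-\iota(M+1)/2}\to0$.

Lemma S1(b), with $\bar f=z_0$, now gives $r_n\gtrsim s\asymp n^{-(1+\iota)/(2+p)}$. Since $\iota$ was arbitrary, the proof is complete. ∎

*Proof of Corollary 1.* Necessity follows from Proposition 1(a) and Theorem 1(a). Given $\gamma$ in the stated interval, put $p':=1/\gamma-2\in[p/2,p]$.

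Take two disjoint copies of $[0,1)$. On the first, use $\mathcal F_\rho$ with $\rho(b)=b^2$ and exponent $p$. On the second, use $\rho(b)=b^4$ and exponent $p'$. The product class is convex and has exponent $p$. Concentrating the predictor law on the second copy gives $r_n\ge n^{-\gamma+o(1)}$.

For the upper bound, extend each factor by the constant $z_0$ on the other copy, and call the resulting targets $\theta_1$ and $\theta_2$. Then $\theta=\theta_1+\theta_2-E\ell(W,z_0)$. Theorem 2 and Proposition 1(a) give $r_n\lesssim n^{-2/(4+p)}+n^{-\gamma}\lesssim n^{-\gamma}$. ∎

### S5.2 Forecast combinations and the lasso

*Proof of Theorem 4.*

*Upper bounds.* Linear forecasts with bounded $\ell_1$ norm have Rademacher complexity $O\{(\log D/n)^{1/2}\}$. Proposition 1(b) gives the upper bound in (a).

In (b), comparison with $\beta=0$ shows that population and sample minimizers have $\ell_1$ norm at most $2/\lambda$. The population first-order condition makes the excess penalized objective at $\beta$ at least $E\{X^{\mathsf T}(\beta-\beta_P)\}^2/2$. The penalty cancels from the difference between sample and population objectives. The proof of Proposition 1(b) therefore applies, with constants depending on $\lambda$.

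*An undetectable perturbation.* Let $V$ be a sign vector of length $D$, and put $k:=\lceil2(n/\log D)^{1/2}\rceil$, so that $k\to\infty$. Set $A_0:=\{1,\dots,k\}$. Outside $A_0$, form $k$ disjoint groups of $M:=\lfloor D/(2k)\rfloor$ indices. Let $A$ contain one index drawn uniformly and independently from each group. Write $\bar V_A:=k^{-1}\sum_{j\in A}V_j$.

Suppose $m_0$ depends only on the signs indexed by $A_0$, and let $m_A:=m_0+t\bar V_A$ with $0<t\le1/4$. Assume these functions are bounded by $5/4$. For an independent copy $A'$, the overlap $|A\cap A'|$ is binomial with parameters $k$ and $1/M$. By (S1), the divergence of $EB_{m_A}^n$ from $B_{m_0}^n$ satisfies
$$
1+\chi^2\le E\exp(n|A\cap A'|/k^2)\le\exp(ke^{n/k^2}/M)\to1. \tag{S14}
$$
Here we used $e^{n/k^2}\le D^{1/4}$ and $k/M\lesssim n/D\le D^{-1/2}$.

*Lower bound in (a).* Put $X_j:=z_0+\eta V_j$, $m_0:=z_0+\eta\bar V_{A_0}$ and $t:=\eta$. Then $\Pi m_0=m_0$.

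Under $m_A$, assign weight $1/(2k)$ to each index in $A_0\cup A$. The residual has inner product $\eta^2/(2k)$ with each of these predictors and zero with all others. The weights are therefore optimal over both the simplex and the $\ell_1$ ball, and
$$
\Pi m_A=z_0+\eta(\bar V_{A_0}+\bar V_A)/2.
$$
With $g:=\operatorname{sign}(\bar V_{A_0})$, Khinchine's inequality gives
$$
\langle g,\Pi m_0-\Pi m_A\rangle=\eta E|\bar V_{A_0}|/2\gtrsim k^{-1/2}.
$$
Both projections have squared distance at most $\eta^2/k$ from $z_0$. Lemma S1(b) and (S14) yield $r_n\gtrsim k^{-1/2}\asymp(\log D/n)^{1/4}$.

*Lower bound in (b).* Put $s:=k^{-1/2}$ and $X_1:=V_1/2$. For indices $j$ in the groups, put
$$
X_j:=\{(1-s)V_1+sV_2+V_j\}/2,
$$
and set all other predictors to zero. The signs appearing here can be recovered from $X$ when $s<1$. Define
$$
m_0:=V_1/8+2\lambda(V_1+V_2),\qquad m_A:=m_0+\bar V_A/4.
$$
Both functions are bounded by $5/4$. Take $Y:=3U/2$ under $B_m$, so that $E(Y\mid X)=m$ and $EY^2=9/4$.

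Under $m_0$, take $\beta_1=1/4$ and all other coefficients zero. The forecast is $V_1/8$, and its residual has inner product $\lambda$ with every nonzero predictor. It is therefore a population lasso solution.

Under $m_A$, take $\beta_1=s/4$ and $\beta_j=1/(4k)$ for $j\in A$. The forecast and residual are
$$
(V_1+sV_2+\bar V_A)/8,\qquad 2\lambda(V_1+V_2)+(\bar V_A-sV_2)/8.
$$
The residual has inner product $\lambda$ with $X_1$ and with each $X_j$, $j\in A$. Its inner product with every other nonzero predictor is $\lambda-s^2/16$, which lies in $[0,\lambda]$ for large $n$. These coefficients are again a population lasso solution.

At any such solution, with forecast $f$, the first-order conditions give
$$
\theta=EY^2-\|f\|_2^2-2\lambda\|\beta\|_1.
$$
Passing from $m_0$ to $m_A$ increases $\|f\|_2$ and increases $\|\beta\|_1$ by $s/4$. The target thus falls by at least $\lambda s/2$. If $r_n<\lambda s/4$, there would be a test between $B_{m_0}^n$ and the mixture whose error probabilities sum to at most $0.2$. This contradicts (S14) for large $n$. Hence $r_n\gtrsim s\asymp(\log D/n)^{1/4}$. ∎
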